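# Local versus Global Regret in Multi-agent Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-agent Multi-armed Bandit, $M$ clients on a graph compete with the best of $K$ arms for their average reward. A pull can be credited with the client's own reward or with the network's average reward for that arm. This gives a local regret $R^L$ and a global regret $R^G$. Xu and Klabjan (2023) define the first and use the second in their proofs. We show that, against an adaptive adversary, the two cannot be optimal together, although they have the same benchmark. On a path with $M\ge K$ and a long horizon $T$, the separate optima are $R^G\approx\sqrt T$ and $R^L\approx K^{1/4}\sqrt T$, yet every policy satisfies
$$R^G\cdot R^L=\widetilde\Omega(\sqrt K\,T).$$
Optimal global regret therefore forces local regret $\widetilde\Omega(\sqrt{KT})$, the rate of clients that never communicate. An explicit policy attains the whole trade-off curve up to logarithmic factors. We also determine the curve on grids and other graphs of regular growth, and show that the path is the worst connected graph.

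## 1 Introduction

In Multi-armed Bandit (MAB), a player pulls one of $K$ arms in each of $T$ rounds and observes only the reward of that arm. Regret is the player's shortfall relative to the best fixed arm. For adversarial rewards its optimal order is $\sqrt{KT}$, up to logarithmic factors (Auer et al. 2002).

In multi-agent MAB, several clients with different rewards communicate over a graph, and the benchmark is the arm with the best average reward. There are two common ways to score the clients. *Local* regret credits a client with the reward it receives, as in the federated online optimization of Patel et al. (2023). *Global* regret credits it with the network's average reward for the arm it pulled, as in Yi and Vojnović (2023a). Hsieh et al. (2022) make a similar distinction between effective and collective regret, and derive upper bounds on one from the other.

Each notion has been studied on its own. For the global regret of the worst client against an oblivious adversary, Yi and Vojnović (2023a) prove an upper bound of order $T^{2/3}$. Qiu, Zhang and Cesa-Bianchi (2026) establish the minimax rate $\widetilde\Theta(\sqrt{(\rho^{-1/2}+K/M)T})$, where $\rho$ is the spectral gap. When all clients have the same rewards, the two notions coincide. For that case Cesa-Bianchi et al. (2016) obtain $\widetilde O(K^{1/4}\sqrt T)$ on large connected graphs, and Bar-On and Mansour (2019) and Yi and Vojnović (2023b) bound individual regret. We know of no earlier lower bound that couples the two notions on a connected graph.

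Our starting point is Xu and Klabjan (2023), where both notions appear, averaged over clients. Their definition of regret is local, while the proofs of their Theorems 4, 5 and 9 use global regret. Their Theorem 4 shows that locally consistent learning can cause linear global regret on a disconnected graph. Their Theorems 8 and 9 state lower bounds of order $T^{2/3}$ on connected graphs. We ask for the strongest lower bound that holds for the *pair* of regrets.

Our contributions are the following.

- We prove a lower bound on weighted sums $R^G+\lambda R^L$. On paths and grids it excludes pairs of regrets that exceed the separate optima by polynomial factors.
- We give a policy that matches this bound up to logarithmic factors, which determines the trade-off curve.
- We identify the role of $T^{2/3}$ on the path with $M=T^{1/3}$ clients. For $K=M$, the separate optimal exponents are $1/2$ and $7/12$, but global exponent $1/2$ forces local exponent $2/3$.

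Section 2 gives the model. Section 3 states the results and proves the lower bound, and Section 4 concludes. The Appendix contains the remaining proofs.

## 2 Problem Formulation

There are $K\ge2$ arms and $M\ge2$ clients. The clients are the vertices of a known connected graph $G$ with distance $d$, diameter $D$ and balls $B(m,r)=\{i:d(i,m)\le r\}$.

In round $t$ the adversary fixes reward vectors $r_t^m\in[0,1]^K$. Each client $m$ then draws an arm $a_t^m$ from a distribution $x_t^m$, using fresh independent randomness, and observes $r_t^m(a_t^m)$. The global reward is $\bar r_t=\frac1M\sum_m r_t^m$.

Information crosses one edge per round. The *cone* of client $m$ in round $t$ is
$$\mathcal C(m,t)=\{(i,s): s\ge 1,\ s+d(i,m)<t\}.$$
As in the definition of a federated bandit algorithm by Yi and Vojnović (2023a), a policy $\pi$ specifies each $x_t^m$ as an arbitrary function of the pulls and observed rewards in $\mathcal C(m,t)$. Cones are nested: if $(i,s)\in\mathcal C(m,t)$, then $\mathcal C(i,s)\subseteq\mathcal C(m,t)$. In particular, client $m$ can recompute $x_s^i$.

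The adversary is *adaptive*. It knows the policy and may use past pulls, past rewards and its own randomness. It does not see the current draws. An *oblivious* adversary fixes all rewards in advance. The worst-case pseudo regrets are
$$R^L(\pi)=\sup\ \max_k\ E\sum_{t=1}^T\Big[\bar r_t(k)-\frac1M\sum_m r_t^m(a_t^m)\Big],$$
$$R^G(\pi)=\sup\ \max_k\ E\sum_{t=1}^T\Big[\bar r_t(k)-\frac1M\sum_m \bar r_t(a_t^m)\Big],$$
where the suprema are over adaptive adversaries. Our object of study is the trade-off curve
$$\Phi(x)=\inf\{R^L(\pi):R^G(\pi)\le x\}.$$

The relevant graph parameter is
$$\tau=\min\{r\in\mathbb N:\ r\,|B(m,r)|\ge K\text{ for all }m\}.$$
Roughly, it is the time a client needs to hear of $K$ new pulls. Clearly $\tau\ge\max\{1,K/M\}$. Since $|B(m,r)|\ge\min\{M,r+1\}$, the path has the largest $\tau$ among connected graphs, namely $\tau=\Theta(\sqrt K+K/M)$.

We say that $G$ has *$\kappa$-regular growth* if $|B(m,4r)|\le\kappa|B(m',r)|$ for all clients $m,m'$ and integers $r\ge1$. Paths and cycles have this property with $\kappa=8$. Grids have it with $\kappa$ depending only on the dimension.

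For a distribution $p$ on the arms and $v,w\in\mathbb R^K$, write
$$\mathrm{Cov}_p(v,w)=\sum_kp(k)v(k)w(k)-\langle p,v\rangle\langle p,w\rangle,\qquad \mathrm{Var}_p(v)=\mathrm{Cov}_p(v,v).$$

## 3 Lower Bound Analyses

We first record which pairs of regrets are attainable, since this limits every lower bound.

**Theorem 1.** *On every connected graph and for every $0<\eta\le1/(16D)$, there is a policy with*
$$R^G\le\frac{2\ln K}{\eta}+8\eta\Big(1+\frac KM\Big)T,\qquad R^L\le\frac{2\ln K}{\eta}+74\,\eta\,\tau T. \tag{1}$$

*Proof sketch.* The full proof is in the Appendix. The clients share an exponential-weights distribution that changes every $D$ rounds. Between updates, each client tilts it linearly toward recently rewarded arms, as in the learning rule of Cross (1973). The tilt earns a variance term that cancels the cost of the slow updates. An adaptive adversary can turn a client's tilt against its local reward. Pooling all but the last $4\tau$ rounds of observations within clusters limits this loss to $O(\eta\tau)$ per round. ∎

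**Theorem 2.** *Under the same assumptions, there is a policy whose local and global regrets against oblivious adversaries both satisfy the first bound in (1).*

*Proof sketch.* Use the same policy without pooling. The details are in the Appendix. ∎

**Remark.** For fixed $K$, Theorem 1 makes both regrets $O(\sqrt T+M)$. So for fixed $K$ and $M=o(T^{2/3})$, the $T^{2/3}$ bounds in Theorems 8 and 9 of Xu and Klabjan (2023) hold for neither client-averaged regret. The delay argument behind their Theorem 8 bounds the regret of distant clients, but other clients can have negative regret. By Theorems 1 and 2, a conflict between the two regrets requires many arms and an adaptive adversary.

### 3.1 Weighted regret

The next theorem is the main result.

**Theorem 3.** *Let $1\le u\le T$ be an integer, and suppose that every client satisfies*
$$u\,|B(m,u)|\le K/4,\qquad |B(m,4u)|\le\kappa\,|B(m,u)|. \tag{2}$$
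*Put $q=\log_2(KT)$. Then every policy satisfies:*

*(a) for every $\lambda$ with $10\kappa^2K/(uM)\le\lambda\le1$,*
$$R^G+\lambda R^L\ \ge\ \frac{\sqrt{\lambda uT}}{2300\,\kappa^{3/2}q^{1/4}}-1;$$

*(b) $R^L\ge\sqrt{uT}/(200\kappa)$.*

Random signs that stay fixed within blocks are standard in lower bounds for delayed feedback (Weinberger and Ordentlich 2002). Yi and Vojnović (2023a) and Xu and Klabjan (2023) combine blocks with two distant sets of clients. We use many small distant sets, each holding an $\epsilon$-correlated copy of a hidden sign.

The global reward then has size about $\epsilon$, and what a client learns locally predicts only about $\epsilon^2$ of it. A bounded change to the client's own reward, weighted by $\lambda\approx\epsilon^2$, can cancel this advantage. These changes themselves alter the global reward, so they must solve a fixed-point equation. The equation has the form of the equilibrium conditions in quadratic team and coordination games (Radner 1962; Morris and Shin 2002).

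We need one published result. For $f:\{\pm1\}^K\to\mathbb R$, let $U_\rho f(y)=E f(y')$, where the coordinates of $y'$ are independent signs with means $\rho y_k$. Under the uniform measure, Bonami's inequality states that $\|U_{1/\sqrt{q-1}}f\|_q\le\|f\|_2$ for $q\ge2$ (Bonami 1970; O'Donnell 2014, Chapter 9). Also $U_{\rho\rho'}=U_\rho U_{\rho'}$, and Parseval's identity gives $\|U_\rho f\|_2\le\rho\|f\|_2$ when $Ef=0$ and $0\le\rho\le1$. Hence
$$\|U_\rho f\|_q\le\rho\sqrt q\,\|f\|_2\qquad\text{if }Ef=0\text{ and }0\le\rho\sqrt q\le1. \tag{3}$$

*Proof of Theorem 3.* Fix a policy. By (2), $K\ge4$, so $q\ge2$. We first prove (a). Define $\epsilon\in(0,1)$ by
$$\epsilon^2\sqrt q=\frac{\lambda}{40\kappa}.$$

**Step 1: the instance.** Choose a maximal set of centers with pairwise distances greater than $4u$. Call the balls of radius $u$ around them *islands*. The balls of radius $4u$ around the centers cover the graph. By (2), the islands therefore contain at least $M/\kappa$ clients.

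Each ball $B(m,u)$ meets at most one island. If $d(m,j)>4u$, then $B(m,u)$ and $B(j,u)$ are disjoint and do not meet the same island.

Divide time into $N=\lfloor T/u\rfloor$ blocks of $u$ rounds. All rewards in the leftover rounds equal $1/2$. Independently for each block and arm $k$, draw a uniform sign $\theta_k$. Given $\theta_k$, draw independent signs $y_{I,k}$ with mean $\epsilon\theta_k$, one for each island $I$.

Through Step 4 we fix a block and condition on everything before it. All expectations and norms in these steps are conditional. Let $V_{m,t}$ list the pulls and observed rewards in the part of $\mathcal C(m,t)$ inside the block. Then $x_t^m$ is a function of $V_{m,t}$.

Let $F_{m,t}(k)$ be the event that $V_{m,t}$ contains no pull of arm $k$. Define
$$\sigma_t^m(k)=\begin{cases}y_{I,k}\,\mathbf 1_{F_{m,t}(k)}&\text{if $m$ lies in island $I$},\\ 0&\text{if $m$ lies in no island},\end{cases}$$
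and set
$$r_t^m(k)=\frac12+\frac14\Big(\sigma_t^m(k)+[z_t^m(k)]\Big)\in[0,1]. \tag{4}$$
Here $[\cdot]$ denotes clipping to $[-1,1]$. The *correction* $z_t^m(k)$ is a function of $V_{m,t}$, chosen in Step 3.

**Step 2: what a client knows.** Realize the clients' draws by independent uniform variables $\omega_s^i$. Let $W_m$ consist of the block's variables $\omega_s^i$ with $i\in B(m,u)$, together with the vector $y_I$ if an island $I$ meets $B(m,u)$. Two facts hold for any choice of correction functions.

1. $V_{m,t}$ and $\sigma_t^m$ are functions of $W_m$.
2. For every function $f$, the variable $\mathbf 1_{F_{m,t}(k)}f(V_{m,t})$ depends only on $\omega$ and on the signs $y_{I,k'}$ with $k'\ne k$.

To see this, consider $(i,s)$ in the cone and inside the block, so that $i\in B(m,u)$. Its pull is determined by $V_{i,s}$ and $\omega_s^i$. Its observed reward is determined by $V_{i,s}$, the pulled arm, and that arm's sign on the island containing $i$, if there is one. Since cones are nested, induction on $s$ proves the first fact.

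Now suppose that $F_{m,t}(k)$ holds, and change the signs of arm $k$ arbitrarily. The same induction shows that no pull or observed reward in the cone changes. This proves the second fact.

Signs of different arms are independent, so the second fact gives
$$E[\sigma_t^m(k)\mid V_{m,t}]=0. \tag{5}$$
For a client in an island, it also gives
$$E[\theta_{k'}\sigma_t^m(k)]=\epsilon\,P(F_{m,t}(k))\,\mathbf 1\{k'=k\}. \tag{6}$$

**Step 3: the correction.** We define the corrections in order of time. Those before round $t$ determine the joint law of the signs, $\omega$, and all $V_{m,t}$. Fix $t$ and $k$ and omit them from the notation.

Consider the Banach space of families $f=(f^m)_m$ in which each $f^m$ is a mean-zero function of $W_m$, with norm $\|f\|=\max_m\|f^m\|_q$. By Step 2, $\sigma$ belongs to this space and $\|\sigma\|\le1$. Define a linear operator on the space by
$$(Af)^m=\frac1M\sum_jE[f^j\mid V_m].$$

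We bound its norm. Each $j\in B(m,4u)$ contributes a conditional expectation of norm at most $\|f\|$. The fraction of such $j$ is at most $\kappa K/(4uM)\le\lambda/(40\kappa)$.

Suppose instead that $d(m,j)>4u$. If either $B(m,u)$ or $B(j,u)$ meets no island, then $W_m$ and $W_j$ are independent and the term vanishes. Otherwise these balls meet distinct islands $I$ and $J$. The vectors $y_I$ and $y_J$ are uniform and $\epsilon^2$-correlated, and $W_m$ and $W_j$ share no variable $\omega_s^i$. With $h(y_J)=E[f^j\mid y_J]$, we therefore have
$$E[f^j\mid W_m]=U_{\epsilon^2}h(y_I).$$
Since $Eh=0$ and $V_m$ is a function of $W_m$, inequality (3) gives
$$\|E[f^j\mid V_m]\|_q\le\epsilon^2\sqrt q\,\|f\|=\frac{\lambda}{40\kappa}\|f\|.$$

Thus $\|A\|\le\lambda/(20\kappa)$, and the map $z\mapsto-\lambda^{-1}A(\sigma+z)$ is a contraction. Let $z$ be its fixed point. Each $z^m$ is a function of $V_m$, as required. The adversary can compute it from the policy and the past.

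From $\|z\|\le(1+\|z\|)/(20\kappa)$ we obtain
$$\|z\|\le\frac1{16\kappa},\qquad E\big|z^m-[z^m]\big|\le E|z^m|^q\le16^{-q}=(KT)^{-4}=:\delta. \tag{7}$$

**Step 4: the clients gain nothing.** Let $\bar\sigma$ and $\bar z$ denote averages over clients. The fixed-point equation and (5) give, for every client and arm,
$$E\big[\bar\sigma_t(k)+\bar z_t(k)+\lambda\big(\sigma_t^m(k)+z_t^m(k)\big)\,\big|\,V_{m,t}\big]=0.$$
Multiply by $x_t^m(k)$, take expectations and sum over $k$. The current draw uses fresh randomness, and (7) bounds the effect of clipping. Therefore
$$E\Big[\bar r_t(a_t^m)-\tfrac12+\lambda\big(r_t^m(a_t^m)-\tfrac12\big)\Big]\le\frac{(1+\lambda)K\delta}{4}. \tag{8}$$

We record two more estimates. Put $\gamma_t(k)=\bar r_t(k)-\frac12$. Both $\sigma$ and $z$ have mean zero, and $|E[\theta_{k'}\mid W_m]|\le\epsilon$. Hence (7) implies
$$|E\gamma_t(k)|\le\frac\delta4,\qquad \big|E\big(\theta_{k'}[z_t^m(k)]\big)\big|\le\frac{\epsilon}{16\kappa}\quad\text{for all }k,k'. \tag{9}$$

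**Step 5: a good arm.** Write $\theta_{k,b}$ for the sign of arm $k$ in block $b$, and let $\beta=1/(8\sqrt N)$. Define stopped random walks by $g_{k,0}=0$ and
$$g_{k,b}=g_{k,b-1}+\beta\chi_{k,b}\theta_{k,b},\qquad \chi_{k,b}=\mathbf 1\{|g_{k,b-1}|\le1/4\}.$$
Then $|g_{k,b}|\le3/8$. Chebyshev's inequality gives $P(\chi_{k,b}=0)\le16\beta^2N=1/4$. The numbers
$$\nu_{k,b}=\frac1K\Big(1+g_{k,b}-\frac1K\sum_{k'}g_{k',b}\Big)$$
form a probability vector and are martingales in $b$. Draw an arm $k^*$ from $(\nu_{k,N})_k$, using additional independent randomness.

For a round $t$ in block $b$, the martingale property gives
$$
\begin{aligned}
E\gamma_t(k^*)&=\sum_kE[\nu_{k,b}\gamma_t(k)]\\
&=\sum_kE[\nu_{k,b-1}\gamma_t(k)]+\frac\beta K\sum_kE\Big[\Big(\chi_{k,b}\theta_{k,b}-\frac1K\sum_{k'}\chi_{k',b}\theta_{k',b}\Big)\gamma_t(k)\Big].
\end{aligned}
$$
The variables $\nu_{k,b-1}$ and $\chi_{k,b}$ are determined before the block, so the conditional estimates above apply. By (9), the first sum is at least $-\delta/4$.

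Split the second term according to (4). By (9), the corrections contribute at least $-\beta\epsilon/(32\kappa)$. By (6), the variables $\sigma$ contribute exactly
$$\frac{\beta\epsilon}{4K}\Big(1-\frac1K\Big)\frac1M\sum_{m\text{ in an island}}E\sum_k\chi_{k,b}\mathbf 1_{F_{m,t}(k)}.$$
By (2), $V_{m,t}$ contains at most $K/4$ pulls. In expectation at most $K/4$ walks have stopped. Each expectation in the last display is therefore at least $K/2$, and the whole expression is at least $\beta\epsilon/(16\kappa)$. Altogether,
$$E\gamma_t(k^*)\ge\frac{\beta\epsilon}{32\kappa}-\frac\delta4. \tag{10}$$

**Step 6: a fixed comparator.** The signs and $k^*$ are independent of $\omega$. So for each $k$ there is a valid adaptive adversary that draws all signs conditionally on $k^*=k$ and then follows (4), with the correction functions already defined.

Against this adversary, the two regrets relative to arm $k$ are at most $R^G$ and $R^L$. Averaging over $k$ with weights $P(k^*=k)$ restores the original law. By (8) and (10),
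$$R^G+\lambda R^L\ge(1+\lambda)\Big(\frac{Nu\beta\epsilon}{32\kappa}-\frac{T(K+1)\delta}{4}\Big)\ge\frac{\epsilon\sqrt{uT/2}}{256\kappa}-1,$$
where we used $N\ge T/(2u)$. Substituting $\epsilon$ proves (a), since $256\sqrt{80}<2300$.

For (b), use the same instance with $\epsilon=1$ and $z=0$. By (5), every client's expected local reward is exactly $1/2$. Step 5 now gives $E\gamma_t(k^*)\ge\beta/(16\kappa)$. As in Step 6,
$$R^L\ge\frac{Nu\beta}{16\kappa}\ge\frac{\sqrt{uT}}{200\kappa}.\qquad∎$$

**Remark.** The proof of (a) yields a single adversary and a single arm for which the weighted sum of the two regrets is large. The clients therefore cannot escape by detecting the attack and switching to another algorithm.

### 3.2 The trade-off curve

Optimizing $\lambda$ in Theorem 3 and $\eta$ in Theorem 1 gives matching bounds.

**Theorem 4.** *Let $G$ have $\kappa$-regular growth, with $\tau\ge4\kappa+1$ and $T\ge\max\{\tau,D^2\ln K\}$. For every $x\ge64\sqrt{(1+K/M)T\ln K}$,*
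$$c_\kappa\Big(\frac{\tau T}{x\sqrt{\ln(KT)}}+\sqrt{\tau T}\Big)\ \le\ \Phi(x)\ \le\ C\Big(\frac{\tau T\ln K}{x}+\sqrt{\tau T\ln K}\Big),$$
*where $C$ is universal and $c_\kappa>0$ depends only on $\kappa$. The lower bound holds for all $x\ge\sqrt{(1+K/M)T}$ and $T\ge\tau$. The upper bound holds on every connected graph with $T\ge D^2\ln K$.*

*Proof sketch.* Take $u$ of order $\tau$, $\lambda$ of order $x^2\sqrt q/(uT)$, and $\eta$ of order $(\ln K)/x$. The calculation is in the Appendix. ∎

**Remark.** For $T\ge K$, even a central controller has regret $\Omega(\sqrt{(1+K/M)T})$ when all clients have the same rewards (Cesa-Bianchi et al. 1997; Seldin et al. 2014). Up to logarithmic factors, the attainable pairs are therefore those with
$$R^G\gtrsim\sqrt{(1+K/M)T},\qquad R^L\gtrsim\sqrt{\tau T},\qquad R^GR^L\gtrsim\tau T.$$
For $M\ge K$ and large $T$, this gives the following rates. The optimal global regret is $\sqrt T$ in each row.

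| Graph | $\tau$ | Optimal $R^L$ | Best $R^L$ when $R^G$ is optimal |
|---|---|---|---|
| Path or cycle | $K^{1/2}$ | $K^{1/4}\sqrt T$ | $K^{1/2}\sqrt T$ |
| Grid of fixed dimension $n$ with equal sides | $K^{1/(n+1)}$ | $K^{1/(2n+2)}\sqrt T$ | $K^{1/(n+1)}\sqrt T$ |

Independent runs of EXP3 have local regret $O(\sqrt{KT\ln K})$. On the path, optimal global regret thus removes the entire polynomial benefit of communication for local regret.

**Remark.** Take a path with $M=T^{1/3}$ clients, as in Theorem 8 of Xu and Klabjan (2023), and let $K=M$. For $1/2\le\alpha\le7/12$, the best local regret compatible with global regret $\widetilde O(T^\alpha)$ is $\widetilde\Theta(T^{7/6-\alpha})$. The rate $T^{2/3}$ is the endpoint $\alpha=1/2$ of this curve.

## 4 Conclusion

Local and global regret can be optimized together against an oblivious adversary, but not against an adaptive one. On graphs of regular growth their product is at least $\tau T$, up to logarithmic factors, and one family of policies attains the resulting curve.

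Three questions remain open. Our bounds differ by logarithmic factors. On irregular graphs, the single parameter $\tau$ need not describe the curve. Finally, our adversary must know what each client knows. This is automatic for the policies of Section 2, but the proof does not cover clients that share a random seed hidden from the adversary.

## Appendix: Proof of Results in Section 3

### Proof of Theorem 1

**The policy.** Choose a maximal set of centers with pairwise distances greater than $2\tau$, and assign each client to a nearest center. Center-based clusters are also used by Bar-On and Mansour (2019). Each cluster $C$ contains the ball of radius $\tau$ around its center, so $K/|C|\le\tau$. Any two of its clients are within distance $4\tau$.

Define the reward and loss estimates
$$\hat r_t^m(k)=\frac{r_t^m(k)\mathbf 1\{a_t^m=k\}}{x_t^m(k)},\qquad \hat\ell_t^m(k)=\frac{(1-r_t^m(k))\mathbf 1\{a_t^m=k\}}{x_t^m(k)}.$$
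A superscript $C$ denotes an average over a set $C$ of clients, and $[M]$ is the set of all clients. Divide time into blocks $H_b$ of $D$ rounds, the last possibly shorter. Put
$$\hat X_b^C=\sum_{t\in H_b}\hat r_t^C,\qquad \hat X_b=\hat X_b^{[M]},\qquad \hat L_b=\sum_{t\in H_b}\hat\ell_t^{[M]}.$$

We run exponential weights separately on odd and even blocks, following Weinberger and Ordentlich (2002) and Qiu, Zhang and Cesa-Bianchi (2026):
$$p_b(k)\ \propto\ \exp\Big(-\eta\sum_{b'<b,\ b'\equiv b\ (\mathrm{mod}\ 2)}\hat L_{b'}(k)\Big).$$
Every client can compute $p_b$ at the start of block $b$.

In round $t\in H_b$, a client $m$ in cluster $C$ forms
$$S_t^m=\sum_{s\in H_b,\ s<t-4\tau}\hat r_s^C+\sum_{s\in H_b,\ t-4\tau\le s<t}\hat r_s^m,$$
which uses only its cone. It plays
$$x_t^m(k)=p_b(k)\big(1+4\eta(S_t^m(k)-\langle p_b,S_t^m\rangle)\big).$$

These numbers sum to one, and $x_t^m\ge p_b/2$ by induction. Indeed, this inequality in the earlier rounds of the block gives $\langle p_b,\hat r_s^i\rangle\le2$. Hence $\langle p_b,S_t^m\rangle\le2D$ and $x_t^m\ge(1-8\eta D)p_b\ge p_b/2$. For every vector $v$,
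$$\langle x_t^m,v\rangle=\langle p_b,v\rangle+4\eta\,\mathrm{Cov}_{p_b}(S_t^m,v). \tag{11}$$

**Regret of the shared distribution.** We have $\hat L_b\ge0$ and $\eta\langle p_b,\hat L_b\rangle\le2\eta D\le1$. Telescope the two exponential-weights potentials and use $e^v\le1+v+v^2$ for $v\le1$. For every arm $k$, this gives
$$
\begin{aligned}
\sum_b\big(\langle p_b,\hat L_b\rangle-\hat L_b(k)\big)&\le\frac{2\ln K}\eta+\frac1\eta\sum_b\ln\sum_{k'}p_b(k')e^{-\eta(\hat L_b(k')-\langle p_b,\hat L_b\rangle)}\\
&\le\frac{2\ln K}\eta+\eta\sum_b\mathrm{Var}_{p_b}(\hat L_b).
\end{aligned}
$$

Next,
$$\hat L_b(k)+\hat X_b(k)-|H_b|=\frac1M\sum_{t\in H_b}\sum_m\Big(\frac{\mathbf 1\{a_t^m=k\}}{x_t^m(k)}-1\Big).$$
Given the past before the block, the summands are centered and uncorrelated, with second moments at most $2/p_b(k)$. So $E\,\mathrm{Var}_{p_b}(\hat L_b+\hat X_b)\le2|H_b|K/M$.

The estimates are conditionally unbiased, and $\mathrm{Var}_{p_b}(\hat L_b)\le2\mathrm{Var}_{p_b}(\hat X_b)+2\mathrm{Var}_{p_b}(\hat L_b+\hat X_b)$. Therefore
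$$E\sum_b\sum_{t\in H_b}\big(\bar r_t(k)-\langle p_b,\bar r_t\rangle\big)\le\frac{2\ln K}\eta+\frac{4\eta KT}M+2\eta\sum_bE\,\mathrm{Var}_{p_b}(\hat X_b). \tag{12}$$

**Gain from the tilt.** For a set $C$ and $t\in H_b$, let $Y_t^C=\sum_{s\in H_b,\,s<t}\hat r_s^C$. Independence of the current draws gives
$$E\,\mathrm{Var}_{p_b}(\hat r_t^C)\le E\sum_kp_b(k)\hat r_t^C(k)^2\le1+\frac{2K}{|C|}.$$
Both $Y_t^C$ and $p_b$ are determined before round $t$. We may thus replace $r_t^C$ by $\hat r_t^C$ in expectation and expand the variance of the sum:
$$
\begin{aligned}
4\eta\,E\sum_{t\in H_b}\mathrm{Cov}_{p_b}(Y_t^C,r_t^C)&=2\eta\,E\Big[\mathrm{Var}_{p_b}(\hat X_b^C)-\sum_{t\in H_b}\mathrm{Var}_{p_b}(\hat r_t^C)\Big]\\
&\ge2\eta\,E\,\mathrm{Var}_{p_b}(\hat X_b^C)-2\eta|H_b|\Big(1+\frac{2K}{|C|}\Big).
\end{aligned}\tag{13}
$$

**Global regret.** The average of $S_t^m$ over all clients equals $Y_t^{[M]}$. Combine (11) with $v=\bar r_t$, (12), and (13) with $C=[M]$. The variance terms cancel, leaving
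$$R^G\le\frac{2\ln K}\eta+\eta\Big(2+\frac{8K}M\Big)T.$$

**Local regret.** For $v\in[0,1]^K$ and $s\in H_b$, we have $|\mathrm{Cov}_{p_b}(\hat r_s^i,v)|\le\langle p_b,\hat r_s^i\rangle\le2$. For $m$ in a cluster $C$, the sums $S_t^m$ and $Y_t^C$ differ in at most $4\tau$ rounds. Thus
$$\frac1{|C|}\sum_{m\in C}\mathrm{Cov}_{p_b}(S_t^m,r_t^m)\ge\mathrm{Cov}_{p_b}(Y_t^C,r_t^C)-16\tau.$$
By convexity, $\sum_C\frac{|C|}M\mathrm{Var}_{p_b}(\hat X_b^C)\ge\mathrm{Var}_{p_b}(\hat X_b)$.

Combine (11) with $v=r_t^m$, (12), and (13) for each cluster. The variance terms cancel again. Since $K/M\le K/|C|\le\tau$,
$$R^L\le\frac{2\ln K}\eta+\eta(4\tau+2+4\tau+64\tau)T\le\frac{2\ln K}\eta+74\eta\tau T.\qquad∎$$

### Proof of Theorem 2

Use the same policy with $S_t^m=\sum_{s\in H_b,\,s<t}\hat r_s^m$. The proofs of (11), (12) and the global bound are unchanged.

The rewards are now fixed in advance, so for $s<t$ in block $b$,
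$$E\,\mathrm{Cov}_{p_b}(\hat r_s^m,r_t^m)=E\,\mathrm{Cov}_{p_b}(r_s^m,r_t^m).$$
Put $X_b=\sum_{t\in H_b}\bar r_t$. Expand the variance as in (13), and use convexity and $\mathrm{Var}_{p_b}(r_t^m)\le1/4$. The average local gain from the tilt in block $b$ is then at least
$$2\eta\,E\,\mathrm{Var}_{p_b}(X_b)-\eta|H_b|/2.$$

Since $X_b$ is deterministic and $\hat X_b-X_b$ is centered given $p_b$,
$$E\,\mathrm{Var}_{p_b}(\hat X_b)\le E\,\mathrm{Var}_{p_b}(X_b)+2|H_b|K/M.$$
By (12), the local regret is at most $2\ln K/\eta+\eta(1/2+8K/M)T$. ∎

### Proof of Theorem 4

**Lower bound.** Let $u=\lfloor(\tau-1)/(4\kappa)\rfloor$. Then $1\le u\le T$ and $u\ge\tau/(16\kappa)$. By minimality of $\tau$, some client $m'$ has $(\tau-1)|B(m',\tau-1)|<K$. Regular growth then gives, for every $m$,
$$u|B(m,u)|\le\frac{\tau-1}{4\kappa}\cdot\kappa|B(m',\tau-1)|<\frac K4.$$
So (2) holds, and Theorem 3(b) supplies the term $\sqrt{\tau T}$.

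Now suppose that $R^G\le x$, where $x\ge\sqrt{(1+K/M)T}$. Set
$$C_1=9\cdot2300^2\kappa^3,\qquad\lambda=\frac{C_1x^2\sqrt q}{uT}\ \ge\ \frac{10\kappa^2K}{uM}.$$
If $\lambda\le1$, Theorem 3(a) gives $x+\lambda R^L\ge3x-1\ge2x$, and hence
$$R^L\ge\frac x\lambda=\frac{uT}{C_1x\sqrt q}.$$
If $\lambda>1$, then $uT/(x\sqrt q)\le\sqrt{C_1uT}$, and Theorem 3(b) gives the same bound up to a constant depending on $\kappa$. Averaging this bound with Theorem 3(b) proves the claim.

**Upper bound.** Let $x'=\min\{x,\,64\sqrt{2\tau T\ln K}\}$. Since $1+K/M\le2\tau$, we have $x'\ge64\sqrt{(1+K/M)T\ln K}$. Take $\eta=4\ln K/x'$. The condition $T\ge D^2\ln K$ ensures that $\eta\le1/(16D)$. Theorem 1 gives
$$R^G\le\frac{x'}2+\frac{32(1+K/M)T\ln K}{x'}\le x$$
and
$$R^L\le\frac{x'}2+\frac{296\,\tau T\ln K}{x'}\le C\Big(\frac{\tau T\ln K}x+\sqrt{\tau T\ln K}\Big).\qquad∎$$
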